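# A Short Proof of Consistent Estimation for Irreducible Partition Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model groups the states of a Markov chain according to their transition probabilities. García and González-López showed that maximizing the Bayesian Information Criterion over all partitions recovers the true grouping, eventually almost surely. We give a short, self-contained proof for irreducible chains of fixed order on a finite alphabet, a setting that contains their standing assumptions. One deterministic inequality bounds the log-likelihood ratio by a Pearson statistic minus a squared Hellinger distance, and it excludes overfitting and underfitting together. The only probabilistic input is that a nonnegative martingale is almost surely bounded. The proof allows any positive penalty constant, any initial law, periodicity and zero transition probabilities.

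**Keywords:** Bayesian Information Criterion; Hellinger distance; model selection; Partition Markov Models; strong consistency

## 1. Introduction

In a Markov chain of order $M$, many different pasts may give the same law to the next symbol. Partition Markov Models [1,2] collect such pasts into parts and assign one transition vector to each part. The main result of García and González-López, Theorem 3 of [1], states that the Bayesian Information Criterion (BIC) [3] finds these parts eventually almost surely. In this paper, we give a simpler proof. We assume that the chain is irreducible, which the standing assumptions of [1] imply (Remark 1).

The proof in [1] passes through a theorem on merging parts, and it imports a typicality result of Csiszár [4] and an entropy inequality of Csiszár and Talata [5]. It follows the classical scheme of model selection, which has two separate arguments. Models that are too large are excluded by a fluctuation bound, usually a law of the iterated logarithm. Incorrect models are excluded by computing the limit of their normalized log-likelihood. See [6] for independent data, [7,8] for Markov order estimation, [9] for context trees and [10] for hidden Markov models. For partitions, [11] proves consistency in probability of the BIC along a clustering path. We replace the two arguments by one inequality, and we prove the fluctuation bound that it needs in a few lines.

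The devices we use are known. The bound $\ln u\le 2(\sqrt u-1)$ is standard in the Hellinger analysis of maximum likelihood [12]. Its closest use is by van Handel ([8], Lemma 4.1), who combines it with peeling and bracketing to control overestimation of a Markov order. Comparing a penalized optimizer with the truth and absorbing the cross term is the usual route to oracle inequalities in regression [13]. The martingale in Appendix B is the discrete mixture of Shafer and Vovk ([14], Chapter 3). Choosing a mixture to obtain an iterated logarithm rate is also classical [15,16]. Our contribution is to assemble these devices into a short, complete proof of the partition theorem.

Section 2 fixes the model and the hypotheses. Section 3 states the inequality and the consistency theorem. Section 4 recovers the merging criterion of [1], and Section 5 compares the proofs. The full proof of the consistency theorem consists of Appendices A.1, A.2 and B.

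## 2. Preliminaries

Fix a finite alphabet $A$ with $|A|\ge2$ and an integer $M\ge1$, and write $x_m^n=x_m\cdots x_n$. Let $(X_t)_{t\ge1}$ be a Markov chain of order $M$ whose blocks of length $M$ take values in a state space $\mathcal S\subseteq A^M$. In [1], $\mathcal S=A^M$. Each $s\in\mathcal S$ has a transition vector $P_s$, so that, for $t>M$,

$$\operatorname{Prob}(X_t=a\mid X_1^{t-1})=P_s(a)\quad\text{on the event }\{X_{t-M}^{t-1}=s\}.$$

The chain is *irreducible* if every state of $\mathcal S$ can be reached from every other with positive probability.

**Definition 1.**

*(i) A set of states is good if all its members have the same transition vector. A partition is good if all its parts are good.*

*(ii) The minimal good partition $\mathcal L^*$ consists of the classes of the relation $P_s=P_r$ on $\mathcal S$.*

Every good partition of $\mathcal S$ refines $\mathcal L^*$. Hence, $\mathcal L^*$ is the only good partition of $\mathcal S$ with at most $|\mathcal L^*|$ parts.

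**Remark 1.** *Irreducibility is not written in Theorem 3 of [1], but it follows from the assumptions of that paper. There, the process is stationary (Section 1), and the likelihood of a partition is defined only when every part has been observed (Equation (3)). Maximizing over all partitions therefore requires every state to be observed. A stationary finite chain stays almost surely in one closed communicating class, so this class must be all of $\mathcal S$.*

Some hypothesis of this kind is necessary.

**Example 1.** *Take $A=\{0,1\}$, $M=1$, $X_1=1$, $P_0(0)=1$ and $P_1(0)=1/2$. With probability $1/2$, the path is $1000\cdots$. On this path, both partitions have maximum likelihood $1$. The BIC defined below then selects one part for every $n\ge3$, although $|\mathcal L^*|=2$.*

## 3. Consistency of the Bayesian Information Criterion

For a sample $x_1^n$ with $n>M$, put

$$N_n(s,a)=\big|\{t: M<t\le n,\ x_{t-M}^{t-1}=s,\ x_t=a\}\big|,\qquad N_n(s)=\sum_{a\in A}N_n(s,a).$$

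The log-likelihood of a family $Q=(Q_s)_{s\in\mathcal S}$ of probability vectors on $A$ is

$$\ell_n(Q)=\sum_{s,a}N_n(s,a)\ln Q_s(a).$$

Throughout, logarithmic terms with a zero count are omitted, and $\ln0=-\infty$.

**Definition 2.** *Fix $v>0$. For a partition $\mathcal L$ of $\mathcal S$,*

$$\mathrm{BIC}(\mathcal L,x_1^n)=\max\{\ell_n(Q): s\mapsto Q_s\text{ is constant on each part of }\mathcal L\}-v|\mathcal L|\ln n .$$

The maximum is attained at the empirical transition frequencies pooled over each part. Thus, $v=(|A|-1)/2$ gives Definition 2 of [1], and general $v$ gives Remark 2 of [1].

### 3.1. A Likelihood Inequality

We measure the error of a candidate vector by the Hellinger distance, and the noise in the sample by Pearson's statistic.

**Definition 3.** *For probability vectors $p,q$ on $A$, let $h(p,q)$ be the Euclidean distance between $\sqrt p$ and $\sqrt q$, so that*

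$$h^2(p,q)=\sum_{a\in A}\Big(\sqrt{p(a)}-\sqrt{q(a)}\Big)^2=2-2\sum_{a\in A}\sqrt{p(a)q(a)}.$$

*Put $Z_n(s,a)=N_n(s,a)-N_n(s)P_s(a)$ and, when $N_n(s)>0$,*

$$\chi_n^2(s)=\sum_{a:\,P_s(a)>0}\frac{Z_n(s,a)^2}{N_n(s)P_s(a)}.$$

**Theorem 1.** *Let $x_1^n$ be a sample of positive probability, and let $s$ be a state with $N_n(s)>0$. For every probability vector $q$ on $A$,*

$$\sum_{a\in A}N_n(s,a)\ln\frac{q(a)}{P_s(a)}\ \le\ 2\chi_n^2(s)-\tfrac12N_n(s)\,h^2(q,P_s).\tag{1}$$

**Proof.** See Appendix A.1. □

The first term on the right does not depend on $q$, so it limits what any model can gain by fitting noise. The second term charges the model for its distance from the truth.

### 3.2. Consistent Estimation of the Minimal Good Partition

The next result contains Theorem 3 of [1].

**Theorem 2.** *Let $(X_t)$ be an irreducible Markov chain of order $M$ on a finite alphabet, with any initial law, and let $v>0$. Almost surely, for all sufficiently large $n$, $\mathcal L^*$ is the unique maximizer of $\mathrm{BIC}(\mathcal L,X_1^n)$ over all partitions $\mathcal L$ of $\mathcal S$.*

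**Proof.** See Appendix A.2. □

**Remark 2.** *The proof is unchanged if $v\ln n$ is replaced by any $w_n$ with $w_n/\ln\ln n\to\infty$ and $w_n/n\to0$. We claim no novelty for this range of penalties. See [17] for Markov orders and [18] for partitions.*

## 4. Application to Merging Parts

The same argument gives Theorem 1, Corollary 1 and Remark 3 of [1], on which the estimation algorithms of that paper rest.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $L_1,\dots,L_m$, with $m\ge2$, be distinct good parts of a partition $\mathcal L$. Let $\mathcal L'$ be obtained by replacing them with their union $U$. Eventually almost surely, $\mathrm{BIC}(\mathcal L',X_1^n)-\mathrm{BIC}(\mathcal L,X_1^n)$ is positive if $U$ is good, and negative otherwise.*

**Proof.** See Appendix A.3. □

Suppose that one starts from a good partition and merges two parts whenever this raises the BIC. There are finitely many possible comparisons. Hence, eventually almost surely, the procedure ends at $\mathcal L^*$, whatever the order of the merges.

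## 5. Conclusions

For irreducible chains of fixed order on a finite alphabet, consistency of the BIC partition follows from inequality (1) and the boundedness of nonnegative martingales. Table 1 shows what has been removed from the original proof.

**Table 1.** The steps of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Fluctuations of counts | Quoted from [4], then transferred from states to parts | Proved directly, for states only |
| Overfitting | Relative entropy bound quoted from [5] | Inequality (1) |
| Underfitting | Limits of empirical entropies, and the log-sum inequality with its equality case | Inequality (1) |
| Global maximum | Merging two parts, merging several, splitting parts that are not good | One comparison with $\mathcal L^*$ |
| Zero transition probabilities | Not treated, since the bound divides by the smallest one | Included |

There is also a saving over the classical scheme based on the law of the iterated logarithm. After quoting that law, the scheme still needs a quadratic bound on the likelihood ratio and a separate analysis of incorrect models. Here, the quadratic bound is the three-line computation in Appendix A.1, and its negative term makes the separate analysis unnecessary. The law itself is replaced by the elementary bound in Appendix B.

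## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 1

Write $p=P_s$, $N=N_n(s)$, $Z_a=Z_n(s,a)$, $h=h(q,p)$ and $\chi=\sqrt{\chi_n^2(s)}$. The sample has positive probability, so $N_n(s,a)=0$ whenever $p(a)=0$. We may therefore take all sums over $\{a:p(a)>0\}$. Using $\ln u=2\ln\sqrt u\le2(\sqrt u-1)$ and then the Cauchy–Schwarz inequality,

$$\begin{aligned}
\sum_aN_n(s,a)\ln\frac{q(a)}{p(a)}
&\le2\sum_a\big(Np(a)+Z_a\big)\bigg(\sqrt{\frac{q(a)}{p(a)}}-1\bigg)\\
&=-Nh^2+2\sum_a\frac{Z_a}{\sqrt{p(a)}}\Big(\sqrt{q(a)}-\sqrt{p(a)}\Big)\\
&\le-Nh^2+2\chi\sqrt N\,h\ \le\ 2\chi^2-\tfrac12Nh^2 .
\end{aligned}$$

The last step is $2xy\le2x^2+y^2/2$. □

### Appendix A.2. Proof of Theorem 2

By Proposition A1, almost surely, every $N_n(s)$ grows linearly in $n$ and every $Z_n(s,a)^2$ is $O(n\ln\ln n)$. Fix such a path, all of whose initial segments have positive probability. On it, $\chi_n^2(s)=O(\ln\ln n)$, so $2\sum_s\chi_n^2(s)<v\ln n$ for large $n$.

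For such an $n$, let $\mathcal L$ be any partition with $\mathrm{BIC}(\mathcal L,x_1^n)\ge\mathrm{BIC}(\mathcal L^*,x_1^n)$, and let $Q$ attain the maximum in Definition 2 for $\mathcal L$. Since $P$ is constant on the parts of $\mathcal L^*$,

$$\ell_n(Q)-v|\mathcal L|\ln n\ \ge\ \ell_n(P)-v|\mathcal L^*|\ln n .$$

Bound $\ell_n(Q)-\ell_n(P)$ by summing (1) over $s$, with $q=Q_s$. This gives

$$v\big(|\mathcal L|-|\mathcal L^*|\big)\ln n+\tfrac12\sum_sN_n(s)\,h^2(Q_s,P_s)\ <\ v\ln n.\tag{A1}$$

The sum in (A1) is nonnegative, so $|\mathcal L|\le|\mathcal L^*|$. Since $|\mathcal L|\ge1$, (A1) also gives

$$\max_s h(Q_s,P_s)\le\varepsilon_n:=\sqrt{\frac{2v|\mathcal L^*|\ln n}{\min_sN_n(s)}},$$

where $\varepsilon_n$ does not depend on $\mathcal L$ and tends to $0$.

If $s$ and $r$ lie in the same part of $\mathcal L$, then $Q_s=Q_r$, so $h(P_s,P_r)\le2\varepsilon_n$. For large $n$, $2\varepsilon_n$ is smaller than each of the finitely many nonzero distances between transition vectors, and so $P_s=P_r$. Thus, $\mathcal L$ is good and has at most $|\mathcal L^*|$ parts. It follows that $\mathcal L=\mathcal L^*$. □

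### Appendix A.3. Proof of Corollary 1

The BIC is a sum of one term for each part. It is therefore defined for partitions of $U$, and it suffices to compare $\{U\}$ with $\{L_1,\dots,L_m\}$.

Except in its final sentence, Appendix A.2 uses no property of $\mathcal L^*$ other than goodness. Repeat it with sums over $U$ and with a good partition $\mathcal G$ of $U$ in place of $\mathcal L^*$. Eventually almost surely, every partition of $U$ that scores at least as high as $\mathcal G$ is good and has at most $|\mathcal G|$ parts.

If $U$ is good, take $\mathcal G=\{U\}$. Then $\{L_1,\dots,L_m\}$ has too many parts, so it scores strictly lower. If $U$ is not good, take $\mathcal G=\{L_1,\dots,L_m\}$. Then $\{U\}$ scores strictly lower. □

## Appendix B. Auxiliary Results

We use Ville's inequality [19]: a nonnegative martingale $(W_n)_{n\ge M}$ satisfies

$$\operatorname{Prob}\Big(\sup_nW_n>c\Big)\le \frac{\mathbb E\,W_M}{c}\qquad(c>0).$$

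Indeed, if $\tau$ is the first time it exceeds $c$, then $c\operatorname{Prob}(\tau\le n)\le\mathbb E\,W_{\min(\tau,n)}=\mathbb E\,W_M$. In particular, $\sup_nW_n<\infty$ almost surely.

**Proposition A1.** *For an irreducible Markov chain of order $M$ on a finite alphabet, almost surely, for all $s\in\mathcal S$ and $a\in A$:*

*(i) $|Z_n(s,a)|=O(\sqrt{n\ln\ln n})$;*

*(ii) $\liminf_{n\to\infty} N_n(s)/n>0$.*

**Proof.** (i) Fix $s$ and $a$. We have $Z_n(s,a)=\sum_{t=M+1}^n\xi_t$, where

$$\xi_t=\mathbf 1\{X_{t-M}^{t-1}=s\}\big(\mathbf 1\{X_t=a\}-P_s(a)\big).$$

Since $|\xi_t|\le1$ and $\mathbb E(\xi_t\mid X_1^{t-1})=0$, the process

$$W_n=\sum_{k\ge1}k^{-2}\prod_{t=M+1}^n\big(1+2^{-k}\xi_t\big)$$

is a positive martingale with $W_M=\sum_k k^{-2}<\infty$. Hence, $W=\sup_nW_n$ is almost surely finite, and the $k$th product never exceeds $k^2W$. Take logarithms and use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $2^{-k}Z_n(s,a)-4^{-k}n\le\ln(k^2W)$, that is,

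$$Z_n(s,a)\le2^{-k}n+2^k\ln(k^2W)\qquad\text{for all }k\ge1,\ n>M.$$

For large $n$, choose the least $k$ with $2^k\ge\sqrt{n/\ln\ln n}$. Then $k=O(\ln n)$, and both terms on the right are $O(\sqrt{n\ln\ln n})$. The same argument with $-\xi_t$ bounds $-Z_n(s,a)$.

(ii) This is part of the ergodic theorem for finite chains, but it also follows from (i). Let $\rho$ be the smallest positive transition probability. If $P_s(a)>0$ and the symbol $a$ takes state $s$ to state $s'$, then

$$N_n(s')\ge N_n(s,a)-1\ge\rho N_n(s)-o(n).$$

For each $n$, some state has count at least $(n-M)/|\mathcal S|$, and every state is reached from it in fewer than $|\mathcal S|$ such steps. Therefore, $\min_sN_n(s)\ge\rho^{|\mathcal S|-1}n/|\mathcal S|-o(n)$. □

## References

1. García, J.E.; González-López, V.A. Consistent estimation of Partition Markov Models. *Entropy* **2017**, *19*, 160.
2. García, J.E.; González-López, V.A. Minimal Markov Models. arXiv:1002.0729.
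3. Schwarz, G. Estimating the dimension of a model. *Ann. Stat.* **1978**, *6*, 461–464.
4. Csiszár, I. Large-scale typicality of Markov sample paths and consistency of MDL order estimators. *IEEE Trans. Inf. Theory* **2002**, *48*, 1616–1628.
5. Csiszár, I.; Talata, Z. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inf. Theory* **2006**, *52*, 1007–1016.
6. Nishii, R. Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivar. Anal.* **1988**, *27*, 392–403.
7. Finesso, L. Consistent Estimation of the Order for Markov and Hidden Markov Chains. Ph.D. Thesis, University of Maryland, College Park, MD, USA, 1990.
8. van Handel, R. On the minimal penalty for Markov order estimation. *Probab. Theory Relat. Fields* **2011**, *150*, 709–738; arXiv:0908.3666.
9. Garivier, A.; Leonardi, F. Context tree selection: A unifying view. *Stoch. Process. Appl.* **2011**, *121*, 2488–2506.
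10. Fuh, C.-D.; Pang, T. Bayesian Information Criterion for general hidden Markov models: Consistency and optimal error exponents. arXiv:2612.43516.
11. Majumder, T.; Lahiri, S.; Martin, D. Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485.
12. van de Geer, S. *Empirical Processes in M-Estimation*; Cambridge University Press: Cambridge, UK, 2000.
13. Rigollet, P.; Hütter, J.-C. High-Dimensional Statistics. arXiv:2310.19244.
14. Shafer, G.; Vovk, V. *Probability and Finance: It's Only a Game!*; Wiley: New York, NY, USA, 2001.
15. Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Stat.* **1970**, *41*, 1397–1409.
16. Sato, R.; Miyabe, K.; Takemura, A. Relation between the rate of convergence of strong law of large numbers and the rate of concentration of Bayesian prior in game-theoretic probability. arXiv:1604.07911.
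17. Zhao, L.C.; Dorea, C.C.Y.; Gonçalves, C.R. On determination of the order of a Markov chain. *Stat. Inference Stoch. Process.* **2001**, *4*, 273–282.
18. García, J.E.; González-López, V.A.; Gomez Sanchez, J.I. A metric based on the Efficient Determination Criterion. *Entropy* **2024**, *26*, 526.
19. Ville, J. *Étude Critique de la Notion de Collectif*; Gauthier-Villars: Paris, France, 1939.
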